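# Robust high-order consensus on directed graphs: a long-range serial design and its decay threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far upstream $n$th-order integrators, $n\ge2$, must look when their graph is directed and their inertias are unknown and unequal. The agents move in $\mathbb R^D$ and use linear relative feedback, with a scalar gain on $j$-hop information that depends neither on the agent nor on the network. Let $v\ge1$ be nondecreasing with $v(x^2)\le Cv(x)$. If $\sum_j 1/(jv(j))$ converges, we construct a static serial consensus protocol with gains $O(v(j)/j^2)$ that tolerates any prescribed range of inertias. It does so on every directed graph that has a spanning tree and weighted in-degrees at most one. If the series diverges and $D\ge2$, no such protocol exists, even with exponentially fading memory: an arbitrarily small inertia mismatch defeats it on some directed ring. For $D\ge2$, gains of order $(\log j)^b/j^2$ are therefore enough exactly when $b>1$. For $D=1$ we prove that the gains must have an infinite first moment, so the critical power is again two.

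## I. Introduction

First-order consensus converges on every directed graph with a spanning tree, whatever the size of the network and the positive gains of the agents. Conventional protocols of higher order lack this property. With fixed gains, they become unstable on many growing graph families, including directed rings [2], [3].

Hansson and Tegling [1] removed this obstacle for identical integrators. Their *serial consensus* has the closed loop $\prod_{k=1}^n(sI+L_k)$, with graph Laplacians $L_k$. They also obtained robustness margins independent of the network size, but only for symmetric Laplacians [1, Thms. 6 and 7]. Their later work allows nonlinear, delayed and time-varying stages, and still assumes identical integrators [4]. Unknown inertias on directed graphs have been handled for $n=2$ by adapting the gains online [5].

We ask whether a fixed linear protocol can be robust on all directed graphs, and how local it can be. To illustrate the answer, let $n=2$, let $L$ be the Laplacian of the network and put $P=I-L$. Then $(I-P^j)x$ compares each agent with agents up to $j$ hops upstream. Consider serial consensus with

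$$
L_1=\sum_{j\ge1}\frac{\log^b(ej)}{j^2}(I-P^j),\qquad
L_2=\epsilon\sum_{j\ge1}\frac{I-P^j}{j^2\log^b(ej)} .
$$

For $b>1$ and small $\epsilon$, this protocol tolerates a prescribed range of inertias on networks of every size. For agents in the plane, no protocol in our class does so with gains $O(\log(ej)/j^2)$.

The main result is an exact series test of this kind, and the test is the same for every order $n\ge2$. Sufficiency holds in every dimension $D$ and necessity for $D\ge2$. For scalar agents we locate the threshold up to logarithmic factors. We know of no earlier linear relative-feedback protocol of order $n\ge2$ with network-independent gains that tolerates unequal inertias on all directed graphs.

Several ingredients have precedents. Frequency-domain tests for heterogeneous networks appear in [6], and the disc test below is a scaling argument for real uncertainty as in [7], combined with von Neumann's inequality. Fractional powers of directed Laplacians were used for consensus of identical agents in [8], and the resolvent bounds produced by heavy-tailed averages of $P^j$ were studied in [9]. The instability in our converse is a spatial version of Krein's parametric resonance between modes of opposite signature [10].

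Section II introduces the model and the design. Section III contains the main results, Section IV gives examples, and Section V concludes. The lemmas are proved in the appendix.

## II. Problem Setup

### A. Network model and definitions

Let $L$ be the Laplacian of a weighted directed graph on $N$ nodes.

**Assumption 1.** The graph contains a spanning tree, and its weighted in-degrees are at most one.

Any other common bound on the in-degrees can be scaled to one. The matrix $P=I-L$ is row stochastic, and its eigenvalue $1$ is simple. On the *directed ring*, $(Px)_l=x_{l-1}$ for $l\in\mathbb Z_N$.

We write $\mathbb H$ for the open right half plane. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the graph or on a frequency variable.

### B. $n$th order consensus with unknown inertias

The agents obey

$$
M_i\,x_i^{(n)}=u_i,\qquad x_i\in\mathbb R^D,\qquad m_-I\preceq M_i=M_i^T\preceq m_+I, \tag{1}
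$$

where $n\ge2$ and $0<m_-<m_+$. The matrices $M_i$ are constant and unknown. Put $M=\operatorname{diag}(M_i)$. Matrices of size $N\times N$ act on the stacked state through their Kronecker product with $I_D$, which we omit. The system achieves *$n$th order consensus* if, for all initial conditions, $x_i^{(k)}-x_l^{(k)}\to0$ for all $i,l$ and $0\le k<n$.

### C. Control structure

**Definition 1 (Protocol).** A protocol with gains bounded by a summable sequence $(\kappa_j)$ is a control law

$$
U(s)=-K(s,P)X(s),\qquad K(s,z)=\sum_{j\ge1}K_j(s)(1-z^j). \tag{2}
$$

The scalar functions $K_j$ do not depend on the graph and are real on the real axis. They are analytic on a common half plane $\operatorname{Re}s>-\sigma$, $\sigma>0$, where $|K_j(s)|\le\kappa_j(1+|s|)^{n-1}$. We require $K_j(0)\neq0$ for some $j$. The protocol is *static* if all $K_j$ are polynomials.

Without the condition on $K_j(0)$, every constant configuration would be an equilibrium. A static protocol with $K_j=0$ for $j>q$ is $q$-step implementable in the sense of [1]. The definition also admits uniformly stable filters and bounded delays. On the ring, (2) is the general translation-invariant look-ahead law with scalar gains.

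The *characteristic roots* are the zeros of $\det(s^nM+K(s,P))$. A root in $\mathbb H$ gives a growing mode. Since $K(s,1)=0$, this mode is not a consensus vector, so such a root rules out consensus.

**Definition 2 (Profile).** A profile is a nondecreasing function $v:[1,\infty)\to[1,\infty)$ with $v(x^2)\le Cv(x)$.

Examples are nonnegative powers of $\log(ex)$ and products of iterated logarithms. Iterating the defining inequality gives, for some $\nu\ge0$,

$$
v(xy)\le C(1+\log y)^\nu v(x),\qquad \sum_{j>x}\frac{v(j)}{j^2}\le C\,\frac{v(x)}{x}\qquad(x,y\ge1). \tag{3}
$$

For $r>0$ we write $V(r)=v(\max(1,1/r))$ and $T(r)=1+\log\max(1,1/r)$. The condition that decides robustness is

$$
\sum_{j\ge1}\frac1{j\,v(j)}<\infty. \tag{4}
$$

### D. Long-range serial consensus

Given a profile $v$ and $\epsilon>0$, let

$$
f(z)=\sum_{j\ge1}\frac{v(j)}{j^2}(1-z^j),\qquad g(z)=\sum_{j\ge1}\frac{1-z^j}{j^2v(j)},
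$$

and

$$
K(s,z)=m_+\Big[(s+f(z))\prod_{k=1}^{n-1}\big(s+k\epsilon g(z)\big)-s^n\Big]. \tag{5}
$$

Both $f(P)$ and $g(P)$ are graph Laplacians. For $M=m_+I$, the closed loop is therefore a serial consensus system. Note that $\operatorname{Re}f>0$ and $\operatorname{Re}g>0$ on the closed unit disc, except at $z=1$.

**Proposition 1.** *The law (5) is a static protocol with gains $O(v(j)/j^2)$.*

*Proof.* The sequence $v(j)/j^2$ is summable, and $v(l)/l^2\le4v(j)/j^2$ for $j/2\le l\le j$. Power series with coefficients $O(v(j)/j^2)$ are thus closed under multiplication. Each coefficient of $s^k$ in (5) is such a series and vanishes at $z=1$. Finally, $K(0,\cdot)\not\equiv0$. ∎

### E. Scalable robustness

**Definition 3.** A protocol is *scalably robust* for $[m_-,m_+]$ if it achieves $n$th order consensus on every graph satisfying Assumption 1, for all inertias allowed in (1).

## III. Main Results

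We first prove that (4) is sufficient for scalable robustness, and then that it is necessary when $D\ge2$.

### A. Robustness on all directed graphs

**Theorem 2.** *Let $n\ge2$ and $0<m_-<m_+$, and let the profile $v$ satisfy (4). For all sufficiently small $\epsilon>0$, the protocol (5) is scalably robust for $[m_-,m_+]$ in every dimension $D\ge1$. On each graph the convergence is exponential.*

The proof uses two lemmas.

**Lemma 3.** *Assume (4). At $z=e^{\mathrm i\theta}$, with $0<r=|\theta|\le\pi$,*

$$
\operatorname{Re}f\ge crV(r),\qquad crV(r)T(r)\le|f|\le CrV(r)T(r),
$$

$$
\operatorname{Re}g\ge cr/V(r),\qquad |g|\le Cr,\qquad T(r)\le CV(r).
$$

**Lemma 4.** *Let $F$ be a power series with absolutely summable coefficients and no zero in the closed unit disc. Suppose that, for some $\delta>0$ and $H\in\mathbb R$,*

$$
\Psi:=|F|^2-\delta\operatorname{Re}F-H\operatorname{Im}F>0\quad\text{on }|z|=1. \tag{6}
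$$

*Then $F(P)-\Delta$ is invertible for every row stochastic $P$ and every $\Delta=\operatorname{diag}(\Delta_i)$ with $0\preceq\Delta_i=\Delta_i^T\preceq\delta I$.*

*Proof of Theorem 2.* Scale so that $m_+=1$, and put $\delta=1-m_-$ and $\Delta=I-M$. At $s=\mathrm i\omega$ with $\omega>0$,

$$
s^nM+K(s,P)=s^n\big(F(P)-\Delta\big),
$$

where

$$
F=F_1G,\qquad F_1=1+\frac f{\mathrm i\omega},\qquad G=\prod_{k=1}^{n-1}(1+k\xi),\qquad \xi=\frac{\epsilon g}{\mathrm i\omega}.
$$

The function $F$ has no zero in the closed disc. We verify (6) with $H=H_0T(\omega)$, choosing first $H_0\ge1$ and then $\epsilon$. Constants $c,C$ depend on neither choice, while $C'$ may depend on $H_0$.

Suppose that $\Psi\le0$ at $z=e^{\mathrm i\theta}$, $|\theta|\le\pi$. Since $F(1)=1$, we have $r=|\theta|>0$. Moreover,

$$
|F|\le\delta+H\le2H_0T(\omega). \tag{7}
$$

*Step 1: $r/\omega$ is bounded.* The identity $k'(1+k\xi)-k(1+k'\xi)=k'-k$ shows that at most one factor of $G$ has modulus below $1/(2n)$. For such a factor, $k|\xi|\ge1/2$, and Lemma 3 gives

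$$
|1+k\xi|\ge k|\operatorname{Im}\xi|=k|\xi|\frac{\operatorname{Re}g}{|g|}\ge\frac c{V(r)}.
$$

Hence $|G|\ge c/V(r)$. If $y=r/\omega$ is large, then $|F_1|\ge|f|/(2\omega)$, and so

$$
|F|\ge c\,y\,T(r)\ge\frac{c\,y}{1+\log y}\,T(\omega).
$$

By (7), $r/\omega\le C'$. Consequently $T(\omega)\le C'T(r)\le C'V(r)$ and $|\xi|\le C\epsilon r/\omega\le C'\epsilon$.

*Step 2: $F$ is close to $F_1$.* For small $\epsilon$ we have $|G-1|\le C|\xi|\le1/2$. By (7) and Step 1, $|F_1|\le2|F|\le C'V(r)$. After decreasing $\epsilon$, independently of $\omega$ and $\theta$,

$$
|F-F_1|\le C'\epsilon\,\frac{rV(r)}\omega\le\frac{\operatorname{Re}f}{2\omega}.
$$

Since $\operatorname{Im}F_1=-\operatorname{Re}f/\omega$, it follows that

$$
-\operatorname{Im}F\ge\frac{\operatorname{Re}f}{2\omega},\qquad |F-1|\le\frac{2|f|}\omega. \tag{8}
$$

*Step 3: contradiction.* From $\Psi\le0$ and $\operatorname{Im}F<0$ we get $|F|\le\delta$. Then (8) gives $|f|\ge(1-\delta)\omega/2$. Since $|f|\le C\sqrt r$ by (3) and Lemma 3, we have $T(r)\le CT(\omega)$. Therefore

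$$
\operatorname{Re}f\ge c|f|/T(r)\ge c\,\omega/T(\omega).
$$

Now (8) yields $\Psi\ge-\tfrac14+cH_0$, which is positive for large $H_0$. This proves (6). By Lemma 4 and conjugation, there is no nonzero imaginary characteristic root.

*Step 4: consensus.* The states in which all $n$ derivatives agree across agents form an invariant subspace. We must show that the dynamics on the quotient by this subspace are Hurwitz.

They have no zero eigenvalue. Indeed, suppose that the time derivative of a state $(x,\dot x,\dots,x^{(n-1)})$ lies in the subspace. Then $\dot x,\dots,x^{(n-1)}$ are consensus vectors, and $K(0,P)x=M(\mathbf 1\otimes w)$ for some $w\in\mathbb R^D$. Multiplying by the stationary distribution $(\pi_i)$ of $P$ gives $\sum_i\pi_iM_iw=0$, so $w=0$. As $K(0,z)\ne0$ for $z\ne1$ in the closed disc, $x$ is also a consensus vector.

The quotient thus has no imaginary eigenvalue for any allowed $M$. For $M=I$, its eigenvalues are $-f(z)$ and $-k\epsilon g(z)$, where $z\ne1$ runs over the eigenvalues of $P$. These have negative real parts, as in [1, Thm. 4]. The allowed matrices $M$ form a convex set, so continuity of the eigenvalues completes the proof. ∎

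### B. Necessity of the decay rate

**Theorem 5.** *Let $n\ge2$, $D\ge2$ and $0<m_-<m_+$, and let $v$ be a profile for which (4) fails. For every protocol with gains $O(v(j)/j^2)$, there are a directed ring and inertias satisfying (1) for which the closed loop has a characteristic root in $\mathbb H$.*

**Corollary 6.** *Let $n\ge2$, $D\ge2$ and $0<m_-<m_+$, and let $v$ be a profile. A scalably robust protocol with gains $O(v(j)/j^2)$ exists if and only if (4) holds.*

From here on, divide $M$ and $K$ by $(m_-+m_+)/2$, so that the inertia range is $[1-\delta,1+\delta]$ with $0<\delta<1$. Put

$$
\chi(s,z)=s^n+K(s,z),\qquad Q_d(s,z_1,z_2)=\chi(s,z_1)\chi(s,z_2)-d^2s^{2n}.
$$

We need three lemmas. The first passes from rings to the unit disc. The other two describe the slow roots of $\chi$.

**Lemma 7.** *Let $0\le d<1$. If $Q_d\ne0$ whenever $s\in\mathbb H$ and $z_1,z_2$ are roots of unity, then $Q_d\ne0$ whenever $s\in\mathbb H$ and $|z_1|,|z_2|\le1$.*

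**Lemma 8.** *Suppose that $\chi\ne0$ for $s\in\mathbb H$ and $|z|\le1$. There are $\sigma_0>0$ and a conformal map $z(\zeta)$ of $\mathbb H$ into the unit disc, analytic at $0$ with $1-z(\zeta)=\zeta+O(\zeta^2)$, such that for $|s|\le\sigma_0$*

$$
\chi(s,z(\zeta))=W(s,\zeta)\,p(s,\zeta),\qquad p(s,\zeta)=\prod_{j=1}^n(s-s_j)=\sum_{k=0}^na_k(\zeta)s^k.
$$

*The $a_k$ are analytic, they are real for real $\zeta$, and $|W-1|\le1/10$. As $\zeta\to0$, $W\to1$ uniformly and $\rho(\zeta):=\max_j|s_j|\to0$. With $a:=a_{n-1}=-\sum_js_j$, the following hold.*

1. *All $\operatorname{Re}s_j<0$. Each $q_k=a_k/a_{k+1}$ has positive real part, and $q_k(r)/r$ is nonincreasing in $r>0$.*
2. *With $z=z(\zeta)$, we have $a=\sum_jw_j(1-z^j)+O\big(\max_{|s|=\sigma_0}|K(s,z)|^2\big)$ for real $w_j=O(\kappa_j)$.*
3. *If $|\zeta'-\zeta|\le\frac12\operatorname{Re}\zeta$, then $\rho(\zeta)\le\rho(\zeta')+(6n+2)\operatorname{Re}a(\zeta)$.*

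In this setting, define

$$
\ell(r)=\frac{a(r)}r,\qquad h=\frac{a_1}{a_0}=-\sum_j\frac1{s_j},\qquad E=\sum_j\Big(\frac\pi2+\operatorname{Arg}(-s_j)\Big).
$$

Thus $E$ is the sum of the angles between the slow roots and the positive imaginary axis.

**Lemma 9.** *Suppose in addition that $\kappa_j=O(v(j)/j^2)$ for a profile $v$. For small $r=|\zeta|$ and $0<r'<r$,*

$$
a(\zeta)=\zeta\ell(r)+O(rV(r)),\qquad \ell(r)\le CV(r)T(r), \tag{9}
$$

$$
0\le\ell(r')-\ell(r)\le CV(r')\big(1+\log(r/r')\big), \tag{10}
$$

$$
\rho(\zeta)\le Cr\big(\ell(r)+V(r)\log(er/\operatorname{Re}\zeta)\big). \tag{11}
$$

*If (4) fails, there is a sequence $\zeta\to0$ in $\mathbb H$ along which*

$$
E(\zeta)<\frac1{4n},\qquad |h(\zeta)|<|\zeta|^{-2},\qquad |\zeta|V(|\zeta|)\operatorname{Re}h(\zeta)\to0. \tag{12}
$$

*Proof of Theorem 5.* It suffices to treat $D=2$. Suppose that no ring has a characteristic root in $\mathbb H$ for any allowed inertias.

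*Step 1: coupling two waves.* Let $z_1,z_2$ be $N$th roots of unity, and let $0\le d\le\delta$. Choose

$$
M_l=I+dR_l,\qquad R_l=\begin{bmatrix}\cos\vartheta_l&\sin\vartheta_l\\ \sin\vartheta_l&-\cos\vartheta_l\end{bmatrix},\qquad e^{\mathrm i\vartheta_l}=(z_1/z_2)^l.
$$

These inertias have eigenvalues $1\pm d$. The sequences $z_1^{-l}(1,\mathrm i)^T$ and $z_2^{-l}(1,-\mathrm i)^T$ are eigenvectors of $P$ with eigenvalues $z_1$ and $z_2$, and $\operatorname{diag}(R_l)$ exchanges them. On their span, the characteristic determinant is $Q_d(s,z_1,z_2)$. By Lemma 7,

$$
Q_d(s,z_1,z_2)\ne0\quad\text{for }s\in\mathbb H,\ |z_1|,|z_2|\le1,\ 0\le d\le\delta. \tag{13}
$$

The case $d=0$ shows that Lemmas 8 and 9 apply. For $0<\omega\le\sigma_0$, let $S(\zeta)=(\mathrm i\omega)^n/\chi(\mathrm i\omega,z(\zeta))$. We will find $\omega,\zeta_1,\zeta_2$ for which $S(\zeta_1)S(\zeta_2)$ is positive and arbitrarily large.

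Write $s_j=-\gamma_j+\mathrm i\omega_j$, and define $\varphi_j\in(0,\pi)$ by $\cot\varphi_j=(\omega-\omega_j)/\gamma_j$. With $\varphi=\sum_j\varphi_j$,

$$
S=\frac{e^{\mathrm i\varphi}}W\prod_j\frac\omega{|\mathrm i\omega-s_j|},\qquad |\mathrm i\omega-s_j|=\frac{\gamma_j}{\sin\varphi_j},\qquad \max_j\sin\varphi_j\ge\frac{|\sin\varphi|}n. \tag{14}
$$

*Step 2: the point $\zeta_2$ and the frequency.* Take $\zeta_2$ far along the sequence (12), and put $\theta=|\zeta_2|$. At this point $\gamma_j\le|s_j|/(4n)$ and $\omega_j\ge0.99|s_j|$ for every $j$. Hence

$$
|a|\ge c\sum_j|s_j|,\qquad |h|\ge c\sum_j|s_j|^{-1},\qquad \operatorname{Re}h=\sum_j\frac{\gamma_j}{|s_j|^2}.
$$

As $\omega$ runs from $0$ to $\infty$, $\varphi$ decreases from $n\pi-E>7\pi/4$ to $0$. This uses $n\ge2$. Fix $\omega$ so that $\varphi=7\pi/4$.

By (14), some root $s_*$ satisfies $|\mathrm i\omega-s_*|\le2n\gamma_*\le|s_*|/2$. Thus $|s_*|/2\le\omega\le3|s_*|/2$. By (9) and (12),

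$$
c\theta^2\le\omega\le C|a(\zeta_2)|\le C_1\theta\big(\ell(\theta)+V(\theta)\big), \tag{15}
$$

where we take $C_1\ge1$. In particular $\omega\to0$, so eventually $\omega\le\sigma_0$.

We now bound the factors of the product in (14).

- The root $s_*$ contributes at least $\omega/(2n\gamma_*)\ge c/(\omega\operatorname{Re}h)$.
- Every other root with $|s_j|\le2\omega$ contributes at least $1/3$.
- A root with $|s_j|>2\omega$ has $\omega_j>\omega$ and $\sin\varphi_j\le1/(2n)$, so $\varphi_j>7\pi/8$. There is at most one such root, and it contributes at least $c\omega/|a|$.

Since $\omega\le C|a|$, we obtain, whether or not the last kind of root occurs,

$$
|S(\zeta_2)|\ge\frac c{|a(\zeta_2)|\operatorname{Re}h(\zeta_2)}\ge\frac c{\Lambda\,\theta V(\theta)\operatorname{Re}h(\zeta_2)},\qquad \Lambda:=1+\frac{\ell(\theta)}{V(\theta)}. \tag{16}
$$

*Step 3: a segment containing $\zeta_1$.* Keep $\omega$ fixed. We construct a segment in $\mathbb H$ on which

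$$
\rho\le C\omega,\qquad \operatorname{Re}a\le C\omega/\Lambda, \tag{17}
$$

with $\varphi<\pi/8$ at one end and $\varphi>3\pi/8$ at the other.

The segment lies on a ray $\zeta=re^{-\mathrm i\beta}$ with $0\le\beta<\pi/2$ and $\cos\beta\ge1/\Lambda$. It starts at $r=\theta^3$. There, (3), (9), (11) and (15) give $\rho=o(\omega)$ and $a(r)=o(\omega)$, so $\varphi<\pi/8$. Let $C_2=8nC_1$, and let $\Lambda_0\ge2$ be a sufficiently large constant.

If $\Lambda\le\Lambda_0$, take $\beta=0$ and stop at the first $r$ with $\rho(r)=10\omega$. Such an $r$ exists because $\rho(1)>0$ and $\omega\to0$. The bounds (17) hold since $\operatorname{Re}a\le n\rho$. At the end point $p$ is real, so some root has $|s_j|=10\omega$ and $\omega_j\ge0$. Either $\omega_j\ge\omega$ or $\gamma_j\ge9\omega$. In both cases $\cot\varphi_j\le1/9$, and hence $\varphi>3\pi/8$.

If $\Lambda>\Lambda_0$, take $\cos\beta=1/\Lambda$. For $\theta^3\le r\le C_2\theta$, we have $V(r)\le CV(\theta)$ by Definition 2, and $\ell(r)\ge\ell(\theta)/2$ by (10) and the choice of $\Lambda_0$. Thus $V(r)\le C\ell(r)/\Lambda$. Now (9) and (11) give

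$$
a(\zeta)=a(r)\big(e^{-\mathrm i\beta}+O(1/\Lambda)\big),\qquad \rho(\zeta)\le Ca(r).
$$

By (15), $a(C_2\theta)\ge C_2\theta\ell(\theta)/2\ge2n\omega$. Stop at the first $r$ with $a(r)=2n\omega$. Then (17) holds on the segment. At its end, $\sum_j\omega_j=-\operatorname{Im}a(\zeta)\ge n\omega$. Some $\omega_j$ is therefore at least $\omega$, and $\varphi\ge\pi/2$.

*Step 4: resonance.* Since $|\operatorname{Arg}W|<\pi/16$, the argument of $S(\zeta)S(\zeta_2)$ passes through $2\pi$ at some point $\zeta_1$ of the segment. At that point $\pi/8<\varphi<3\pi/8$. By (14) and (17), one root is within $C\operatorname{Re}a\le C\omega/\Lambda$ of $\mathrm i\omega$, and all other factors in (14) are at least $c$. Hence $|S(\zeta_1)|\ge c\Lambda$. With (16) and (12),

$$
S(\zeta_1)S(\zeta_2)\ge\frac c{\theta V(\theta)\operatorname{Re}h(\zeta_2)}\longrightarrow\infty.
$$

We can therefore arrange that $S(\zeta_1)S(\zeta_2)=d^{-2}$ with $0<d<\delta$. This means $Q_d(\mathrm i\omega,z_1,z_2)=0$ at the interior points $z_k=z(\zeta_k)$.

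By (13), $Q_d(\mathrm i\omega,\cdot,z_2)$ is a uniform limit of functions without zeros in the disc. Hurwitz's theorem forces it to vanish identically. Then $\chi(\mathrm i\omega,\cdot)$ is constant and equal to $\chi(\mathrm i\omega,1)=(\mathrm i\omega)^n$. This gives $S\equiv1$ and $d=1$, a contradiction. ∎

### C. Scalar agents

The inertias in Step 1 above require two coordinates. For scalar agents we use two coupled rings instead, and obtain a slightly weaker condition.

**Theorem 10.** *Let $n\ge2$, $D=1$ and $0<m_-<m_+$. Every protocol with $\sum_jj\kappa_j<\infty$ has a characteristic root in $\mathbb H$ for some graph satisfying Assumption 1 and some masses in $[m_-,m_+]$. At most two in-neighbors per agent and two distinct masses are needed.*

*Proof.* If unit masses give an unstable ring, we are done. Otherwise Lemma 7 with $d=0$ shows that Lemma 8 applies.

*Step 1: a scaling limit.* We have $|K(s,z)|\le C|1-z|$ for $|s|\le\sigma_0$, so $a(r)\le Cr$ for small $r$. Part 3 of Lemma 8, applied along $r,r/2,r/4,\dots$, gives $\rho(r)\le Cr$.

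Each $q_k(r)/r$ is nondecreasing as $r\downarrow0$, and their product $a_0(r)/r^n$ is bounded. Each therefore has a finite positive limit $c_k$. Functions with positive real part form a normal family, so $q_k(r\zeta)/r\to c_k\zeta$ locally uniformly on $\mathbb H$. Consequently,

$$
(rs)^{-n}\chi(rs,1-r\lambda)\to\Phi(\lambda/s)\qquad(r\downarrow0) \tag{18}
$$

locally uniformly for $s,\lambda\in\mathbb H$. Here $\Phi$ is a real polynomial of degree $n$ with $\Phi(0)=1$. By Hurwitz's theorem the limit has no zero, so all roots of $\Phi$ are real. The same then holds for $\Phi'$.

Choose real $x\ne y$ close to a root of $\Phi$ and on the same side of it. Then $|\Phi(x)|,|\Phi(y)|<\delta$, and $\Phi'$ has no zero on the interval with end points $x,y$. Since $n\ge2$, $\log|\Phi'|$ is strictly concave there. The divided difference $J=(\Phi(x)-\Phi(y))/(x-y)$ is the mean of $\Phi'$ over this interval, so

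$$
J^2>\Phi'(x)\Phi'(y)>0. \tag{19}
$$

This is the negative Schwarzian property of such polynomials; compare [11].

*Step 2: an unstable limit system.* For $\lambda_1,\lambda_2\in\mathbb C$ and $\mu>0$, let

$$
B=\begin{bmatrix}\lambda_1+\mu&-\mu\\-\mu&\lambda_2+\mu\end{bmatrix},\qquad \mathcal D(s)=\det\big(\Phi(B/s)-\operatorname{diag}(\Phi(x),\Phi(y))\big).
$$

Put $\lambda_1=s_0x+(\tau-1)\mu$ and $\lambda_2=s_0y+(\tau-1)\mu$. Expanding $\Phi$ about $\operatorname{diag}(x,y)$ gives

$$
(s_0/\mu)^2\,\mathcal D(s_0)=\tau^2\Phi'(x)\Phi'(y)-J^2+O(\mu/s_0),
$$

and the left side is a polynomial in $\tau$ and $\mu/s_0$. By (19), at $\mu=0$ it has a simple root $\tau>1$. For $s_0=\mathrm i$ and small $\mu>0$, it thus has a root with $\operatorname{Re}\tau>1$, and then $\lambda_1,\lambda_2\in\mathbb H$. By continuity, this remains true after moving $s_0$ slightly into $\mathbb H$.

The zero $s_0\in\mathbb H$ of $\mathcal D$ is isolated, because $\mathcal D(\infty)=(1-\Phi(x))(1-\Phi(y))\ne0$. It therefore persists under small changes of $\lambda_1,\lambda_2$. We may thus assume that $\lambda_k=\alpha_k(1-e^{2\pi\mathrm it_k/N})$, with $\alpha_k>0$, $N$ prime and integers $0<t_k<N$.

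*Step 3: the graph.* Take agents $(k,l)\in\{1,2\}\times\mathbb Z_N$. Agent $(k,l)$ listens to $(k,l-t_k)$ with weight $r\alpha_k$, and to $(3-k,l)$ with weight $r\mu$. Give the two rings the masses $1-\Phi(x)$ and $1-\Phi(y)$. Assumption 1 holds for small $r$.

On the Fourier mode $e^{-2\pi\mathrm il/N}$, the Laplacian acts as $rB$. The spectrum of $B$ lies in $\mathbb H$ by Gershgorin's theorem. By (18) and the Cauchy formula for matrix functions, the characteristic determinant on this mode at $rs$, divided by $(rs)^{2n}$, tends to $\mathcal D(s)$ locally uniformly on $\mathbb H$. Hurwitz's theorem gives a characteristic root in $\mathbb H$ for small $r$. ∎

For $D=1$, gains $O(j^{-2}\log^b(ej))$ are therefore enough when $b>1$ and are not enough when $b<-1$. We do not settle the range $-1\le b\le1$ in this case.

## IV. Examples

### A. Second order serial consensus on a ring

Take the design of [1] with $L_1=L_2=L$, and give all agents the mass $m>1$. A Laplacian eigenvalue $\lambda$ produces the roots

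$$
s=\lambda\,\frac{-1\pm\mathrm i\sqrt{m-1}}m .
$$

On the ring, the largest value of $|\operatorname{Arg}\lambda|$ is $\pi/2-\pi/N$. The loop is thus unstable when $\sqrt{m-1}>\tan(\pi/N)$. A mass error of one percent destabilizes 32 agents.

Distinct stages do not remove the problem. For $L_1=L$ and $L_2=2L$, use the planar inertias from Theorem 5 with $z_1=e^{\mathrm i\theta}$, $z_2=e^{2\mathrm i\theta}$ and $\theta=2\pi/N$. As $N\to\infty$,

$$
\theta^{-4}Q_d(\mathrm i\theta y,z_1,z_2)\to(y-1)(y-2)^2(y-4)-d^2y^4.
$$

The limit has the roots $y=2\pm2\sqrt2\,\mathrm id+O(d^2)$. For each small $d>0$, all sufficiently large rings are therefore unstable.

### B. Unmodeled dynamics

Theorem 2 concerns constant inertias. A heavier tail also handles the perturbations of [1, Thm. 6], provided they are diagonal and the graph is strongly connected. For $0<\alpha<1$, the Laplacian $L^\alpha=(I-P)^\alpha$ has hop weights $O(j^{-1-\alpha})$. With $D=1$, consider

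$$
(sI+L^\alpha)^nX=U_{\rm ref}+\sum_{k=0}^n\Delta_ks^k(L^\alpha)^{n-k}X,
$$

where $U_{\rm ref},\Delta_k\in\mathcal{RH}_\infty$ and the $\Delta_k$ are diagonal. For $s\in\mathbb H$ and $w=(1-z)^\alpha$, $|z|\le1$,

$$
|s+w|^2\ge\big(1-\sin(\alpha\pi/2)\big)\big(|s|^2+|w|^2\big).
$$

In the weighted norm from the proof of Lemma 4, von Neumann's inequality then bounds each $s^k(L^\alpha)^{n-k}(sI+L^\alpha)^{-n}$ by $(1-\sin(\alpha\pi/2))^{-n/2}$. By the small-gain theorem, $(L^\alpha)^{n-k}x^{(k)}\to0$ for all $k<n$ whenever

$$
\sum_{k=0}^n\|\Delta_k\|_{\mathcal H_\infty}<\big(1-\sin(\alpha\pi/2)\big)^{n/2}.
$$

The response thus reaches consensus, with a margin that does not depend on the graph.

### C. Memory that fades slowly

The converse theorems need the analyticity at $s=0$ required in Definition 1. Consider the $2n$-hop law

$$
K(s,z)=s^n\Big[\Big(1+\frac{1-z}{s+\sqrt s}\Big)^{2n}-1\Big].
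$$

Let $s\in\mathbb H$, $|z|\le1$ and $w=s+\sqrt s$. If $|s|\le4$, then $|1+(1-z)/w|\ge\operatorname{Re}w/|w|\ge1/\sqrt{18}$. If $|s|\ge4$, the same quantity is at least $1/2$. Hence $|\chi/s^n|\ge18^{-n}$.

Von Neumann's inequality, applied as in Lemma 4, now excludes characteristic roots in $\mathbb H$ on every graph whenever all $\|M_i-I\|<18^{-n}$. This law has a branch point at the origin, and we make no claim about its convergence.

## V. Conclusion

Serial consensus can be made robust to any prescribed range of constant inertias, on all directed graphs with a spanning tree and a common in-degree bound. The price is feedback with a tail slightly heavier than inverse-square. Among the protocols of Definition 1, and for agents in at least two dimensions, the series test (4) decides exactly which profiles are enough. The test does not depend on the order of the agents or on the size of the uncertainty.

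The logarithmic gap for scalar agents remains open. Our results also leave aside transient performance, delays that grow with the hop count, and gains that depend on the agent or on the network size.

## Appendix

We use standard facts about bounded and positive harmonic functions, namely Harnack's inequality, Fatou's theorem and the Poisson representation [12]. We also use von Neumann's inequality [13]: if $A$ is a contraction on a Hilbert space, and $\phi$ is analytic in the unit disc and continuous on its closure, then $\|\phi(A)\|\le\max_{|z|=1}|\phi(z)|$.

**Proof of Lemma 3.** At least $c/r$ integers $j$ lie in $[\pi/(2r),\pi/r]$. For these, $1-\cos jr\ge1$ and $v(j)$ is comparable to $V(r)$. This gives the lower bounds on both real parts.

The upper bounds on $|f|$ and $|g|$ follow from $|1-z^j|\le\min(2,jr)$, together with (3) and (4). Since $v(j)\ge cV(r)$ for $j\ge r^{-1/2}$,

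$$
|\operatorname{Im}f|\ge cr\sum_{j\le1/r}\frac{v(j)}j-CrV(r)\ge crV(r)T(r)-CrV(r).
$$

Combined with $\operatorname{Re}f\ge crV(r)$, this gives the lower bound on $|f|$. Finally,

$$
T(r)/V(r)\le1+\sum_{j\le1/r}1/(jv(j))\le C.\qquad∎
$$

**Proof of Lemma 4.** Order the agents by strongly connected components. Then $F(P)-\Delta$ is block triangular, so it suffices to treat one diagonal block. We may thus assume that $P$ is substochastic with a strongly connected graph.

Add the missing row sums to the diagonal, and let $(\pi_i)$ be the positive stationary distribution of the resulting stochastic matrix. By the Cauchy–Schwarz inequality,

$$
\sum_i\pi_i|(Py)_i|^2\le\sum_{i,l}\pi_iP_{il}|y_l|^2\le\sum_l\pi_l|y_l|^2.
$$

In this weighted norm, $P$ is a contraction and $\Delta$ is self-adjoint.

Put $F_0=(\delta+\mathrm iH)/2$. Condition (6) says that $|F-F_0|>|F_0|$ on the unit circle. By Rouché's theorem, $F-F_0$ has as many zeros in the disc as $F$, that is, none. Von Neumann's inequality gives $\|(F(P)-F_0I)^{-1}\|<1/|F_0|$. The spectrum of $\Delta$ lies in $[0,\delta]$, so $\|\Delta-F_0I\|\le|F_0|$. Hence $F(P)-\Delta=(F(P)-F_0I)-(\Delta-F_0I)$ is invertible. ∎

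**Proof of Lemma 7.** As $|s|\to\infty$ in $\mathbb H$, we have $Q_d/s^{2n}\to1-d^2$ uniformly on the closed bidisc. Roots of unity are dense in the circle. Hurwitz's theorem in the variable $s$ therefore shows that $Q_d\ne0$ for $s\in\mathbb H$ and $|z_1|=|z_2|=1$.

Fix $z_2$ on the circle. The winding number of $z_1\mapsto Q_d$ is continuous in $s\in\mathbb H$ and is zero for large $s$. Hence $Q_d\ne0$ for $|z_1|\le1$. Now fix such a $z_1$ and repeat the argument in $z_2$. ∎

**Proof of Lemma 8.** Fix $0<\sigma_0<\sigma$. As $z\to1$ in the disc, $K(s,z)\to0$ uniformly on $|s|\le\sigma_0$. By Rouché's theorem, $\chi$ then has exactly $n$ zeros in $|s|<\sigma_0$, and they tend to $0$. Their symmetric functions are analytic in $z$. The quotient $W=\chi/p$ tends to $1$ on $|s|=\sigma_0$, and hence also inside.

Choose a lens $\{|z|<1,\ |1-z|<r_0\}$ so small that $|W-1|\le1/10$ and $|K|\le\sigma_0^n/2$. Map $\mathbb H$ conformally onto it, symmetrically about the real axis, with $0\mapsto1$. The map extends analytically near $0$ by reflection, and a scaling of $\zeta$ gives the stated expansion.

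*Part 1.* By assumption, $\operatorname{Re}s_j\le0$. If $p(s_0,\zeta)=0$ with $\operatorname{Re}s_0=0$, then Hurwitz's theorem gives $p(s_0,\cdot)\equiv0$. Letting $\zeta\to0$ shows that $s_0=0$. Then $K(0,\cdot)\equiv0$, which Definition 1 excludes.

By the Gauss–Lucas theorem, the roots of the derivatives of $p$ in $s$ also have negative real parts. The logarithmic derivative at $0$ of any such nonconstant polynomial has positive real part. Hence $\operatorname{Re}q_k>0$. Harnack's inequality in $\mathbb H$ gives $q_k(r)\le(r/r')q_k(r')$ for $r'<r$.

*Part 2.* The argument principle and integration by parts give

$$
a=\frac1{2\pi\mathrm i}\oint_{|s|=\sigma_0}\log\big(1+K(s,z)/s^n\big)\,ds.
$$

Expand the logarithm, and let $w_j$ be the coefficient of $s^{n-1}$ in $K_j$.

*Part 3.* Let $\gamma=\operatorname{Re}a(\zeta)$, let $s_j$ be a root of largest modulus at $\zeta$, and put $s=\gamma+\mathrm i\operatorname{Im}s_j$. Then $s-s_j$ is real and lies in $[\gamma,2\gamma]$. The function

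$$
\operatorname{Re}\frac{\partial_sp}p(s,\cdot)=\sum_k\operatorname{Re}\frac1{s-s_k}
$$

is positive and harmonic on $\mathbb H$, and is at least $1/(2\gamma)$ at $\zeta$. By Harnack's inequality it is at least $1/(6\gamma)$ at $\zeta'$. Some root at $\zeta'$ is therefore within $6n\gamma$ of $s$, and within $(6n+2)\gamma$ of $s_j$. ∎

**Proof of Lemma 9.** In part 2 of Lemma 8, use $1-z^j=j\zeta+O(j^2r^2)$ for $j\le1/r$, and (3) for the tail. Since $|K|\le CrV(r)T(r)$ on $|s|=\sigma_0$, we get

$$
a(\zeta)=\zeta\sum_{j\le1/r}jw_j+O(rV(r)).
$$

This gives (9) and the upper bound in (10). The lower bound is part 1 of Lemma 8, because $a=q_{n-1}$.

To prove (11), join $\zeta$ to $r$ along the circle of radius $r$, in steps of length at most half the current real part. This can be done with $O(\log(er/\operatorname{Re}\zeta))$ points whose real parts sum to $O(r)$. Continue through $r/2,r/4,\dots$, and sum part 3 of Lemma 8 along the chain. By (9), the arc contributes at most the right side of (11). By (3) and (10), the real points contribute at most

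$$
C\sum_{k\ge0}2^{-k}r\,\ell(2^{-k}r)\le Cr\big(\ell(r)+V(r)\big).
$$

It remains to find the sequence (12). The function

$$
u(\zeta)=\sum_j\operatorname{Log}(-s_j)-n\operatorname{Log}\zeta
$$

is analytic on $\mathbb H$. Its imaginary part is bounded and odd under conjugation. For almost every $\theta>0$, that imaginary part has the boundary value $E(-\mathrm i\theta)\ge0$ at $-\mathrm i\theta$. The Poisson formula and the Cauchy–Riemann equations give

$$
u'(r)=-\frac4\pi\int_0^\infty\frac{r\theta}{(r^2+\theta^2)^2}\,E(-\mathrm i\theta)\,d\theta.
$$

Integrating from $r$ to $1$, and using (3), (9) and (11), we obtain

$$
c\int_r^{1/2}E(-\mathrm i\theta)\frac{d\theta}\theta\le u(r)-u(1)\le n\log\frac{\rho(r)}r+C\le C\log\log\frac1r
$$

for small $r$. In the variable $t=\log(1/\theta)$, the set where $E\ge1/(4n)$ therefore has density zero.

Both $h$ and $\sqrt h$ have positive real part, so the boundary values of these real parts are locally integrable. Since $|h|^{1/2}\le\sqrt2\operatorname{Re}\sqrt h$, the set where $|h(-\mathrm i\theta)|\ge\theta^{-2}$ has finite measure $d\theta/\theta$ in $(0,1)$.

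It follows that the set $\mathcal G$ of $\theta\in(0,1)$ at which the boundary values exist and satisfy $E<1/(4n)$ and $|h|<\theta^{-2}$ has density one in $t$. The function $1/v(e^t)$ is nonincreasing, and its integral diverges because (4) fails. Its integral over a set of density one therefore diverges too. Thus, for every $\theta_0\in(0,1)$,

$$
\int_{\mathcal G\cap(0,\theta_0)}\frac{d\theta}{\theta V(\theta)}=\infty,\qquad\text{while}\qquad\int_0^1\operatorname{Re}h(-\mathrm i\theta)\,d\theta<\infty.
$$

Hence $\theta V(\theta)\operatorname{Re}h(-\mathrm i\theta)\to0$ along some sequence $\theta\to0$ in $\mathcal G$. Moving each point $-\mathrm i\theta$ slightly to the right gives (12). ∎

## References

[1] J. Hansson and E. Tegling, "A closed-loop design for scalable high-order consensus," arXiv:2304.12064, 2023.

[2] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, 2023. arXiv:2203.11708.

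[3] S. Stüdli, M. M. Seron, and R. H. Middleton, "Vehicular platoons in cyclic interconnections with constant inter-vehicle spacing," *IFAC-PapersOnLine*, vol. 50, no. 1, 2017.

[4] J. Hansson and E. Tegling, "Compositional design for time-varying and nonlinear coordination," arXiv:2504.07226, 2025.

[5] J. Mei, W. Ren, and J. Chen, "Distributed consensus of second-order multi-agent systems with heterogeneous unknown inertias and control gains under a directed graph," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[6] I. Lestas and G. Vinnicombe, "Heterogeneity and scalability in group agreement protocols: Beyond small gain and passivity approaches," *Automatica*, vol. 46, 2010.

[7] M. K. H. Fan, A. L. Tits, and J. C. Doyle, "Robustness in the presence of mixed parametric uncertainty and unmodeled dynamics," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[8] M. Benzi, D. Bertaccini, F. Durastante, and I. Simunec, "Nonlocal network dynamics via fractional graph Laplacians," arXiv:1912.07288, 2019.

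[9] N. Dungey, "Subordinated discrete semigroups of operators," *Trans. Amer. Math. Soc.*, vol. 363, 2011.

[10] V. A. Yakubovich and V. M. Starzhinskii, *Linear Differential Equations with Periodic Coefficients*. Wiley, 1975.

[11] D. Singer, "Stable orbits and bifurcation of maps of the interval," *SIAM J. Appl. Math.*, vol. 35, 1978.

[12] J. B. Garnett, *Bounded Analytic Functions*. Springer, 2007.

[13] V. Paulsen, *Completely Bounded Maps and Operator Algebras*. Cambridge University Press, 2002.
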